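\documentclass[11pt]{article}
\usepackage[sort,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cm}{\mathcal{M}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ee}{\mathrm{E}^{e}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Efficiency from Double Robustness: A Short Proof for\\ Off-Policy Evaluation in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Off-policy evaluation (OPE) estimates the value of a decision policy from trajectories logged under a different one. Kallus and Uehara found the efficient influence function and efficiency bound for OPE in Markov decision processes (MDPs), and showed that double reinforcement learning (DRL) attains the bound. We give a shorter proof. The DRL estimating function, supplied with the $q$-functions of one MDP and the density ratios of another, is unbiased in both MDPs. This expresses the difference of the two policy values exactly, and the influence function follows by letting one MDP approach the other. The bound is obtained without a projection, a description of the tangent space, or a second-order remainder, and without bounded rewards or density ratios. The same unbiasedness property gives the efficiency of DRL, under a rate condition that we show must also pair adjacent time steps.

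\vspace{\baselineskip}\noindent\textbf{Keywords}: Off-policy evaluation, Markov decision processes, Efficient influence function, Double robustness
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the expected total reward of a target policy when the available trajectories were logged under a behavior policy. It arises wherever a policy has to be assessed before it can be tried \citep{precup,jiang,thomas,review}. \citet{ku} determined how accurately this can be done in a finite-horizon Markov decision process (MDP). Their main theorem gives the efficient influence function and the semiparametric efficiency bound, and their double reinforcement learning (DRL) estimator attains that bound.

Our goal is a simpler proof of this theorem. \citet{ku} first calculate the influence function and afterwards observe that it is doubly robust. We argue in the opposite direction. DRL averages a function $\psi(\mu,q)$ of the trajectory, built from marginal density ratios $\mu$ and $q$-functions $q$. A telescoping sum and the Bellman equation show that its mean is the policy value $\rho$ if either argument is correct. Now take two MDPs $P$ and $P'$, and use $q$ from the first and $\mu'$ from the second. One argument is correct in each, so
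\begin{equation}\label{eq:secant}
\rho(P')-\rho(P)=\int\psi(\mu',q)\,\rd(P'-P).
\end{equation}
Letting $P'$ tend to $P$ shows that $\psi(\mu,q)-\rho$ is a gradient. This gradient is also a sum of scores, and so it is the efficient one.

The argument proves Theorem~2 of \citet{ku} in full. State and action spaces are arbitrary, the behavior policy may be known or unknown, rewards and density ratios may be unbounded, and the bound may be infinite. We also prove that DRL attains the bound, in particular at fourth-root nuisance rates. Here one correction is necessary. The product-rate condition in the original statement pairs errors at equal times only, and read in that way the statement is false (Remark~\ref{rem:adjacent}).

Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:semi} fixes the semiparametric definitions, and Section~\ref{sec:lit} compares our argument with earlier ones. Section~\ref{sec:bound} gives the efficiency bound and Section~\ref{sec:drl} treats DRL. The proofs are in Appendix~\ref{app:proofs} and use only elementary probability.

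\subsection{Problem Setup}\label{sec:setup}

A trajectory $\ch=(s_0,a_0,r_0,\dots,s_T,a_T,r_T)$ is drawn one variable at a time from the probability kernels
\[
P_{s_0}(s_0),\qquad \pi^b_t(a_t\mid s_t),\qquad P_{r_t}(r_t\mid s_t,a_t),\qquad P_{s_{t+1}}(s_{t+1}\mid s_t,a_t).
\]
We call these the \emph{factors} of its law $P$. The factors other than the behavior policy $\pi^b$ are the \emph{process factors}. In the model $\cm_2$ all factors are free, and in $\cm_{2b}$ the behavior policy is fixed. Replacing $\pi^b_t$ by the known target policy $\pi^e_t(a_t\mid s_t)$ gives a law $P^e$. We write $\E$, $\var$ and $\|\cdot\|_2$ under $P$, and $\Ee$ under $P^e$. The estimand is
\[
\rho=\rho(P)=\Ee[G],\qquad G=\textstyle\sum_{t=0}^T r_t .
\]
Let $q_t(s_t,a_t)=\Ee[\sum_{k\ge t}r_k\mid s_t,a_t]$ and $v_t(s_t)=\Ee[\sum_{k\ge t}r_k\mid s_t]$, computed from the kernels, with $q_{T+1}=v_{T+1}=0$. Let $\mu_t(s_t,a_t)$ be the density of the law of $(s_t,a_t)$ under $P^e$ with respect to its law under $P$. Our only standing requirement is that these objects exist: $\mu_t$ is defined, and the expected rewards in $\rho$, $q_t$ and $v_t$ converge absolutely.

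For functions $f=(f_t)_{t\le T}$ and $m=(m_t)_{t\le T}$ of $(s_t,a_t)$, put $\bar f_t(s)=\int f_t(s,a)\,\pi^e_t(\rd a\mid s)$ and $\bar f_{T+1}=0$, so that $\bar q_t=v_t$. Define
\[
\delta_t(f)=r_t+\bar f_{t+1}(s_{t+1})-f_t(s_t,a_t),\qquad
\psi(m,f)=\bar f_0(s_0)+\sum_{t=0}^T m_t\,\delta_t(f).
\]
We use two facts:
\begin{align}
\E[\delta_t(q)\mid s_t,a_t]&=0,\label{eq:bellman}\\
\E[\mu_t u]&=\Ee[u]\quad\text{for $P^e$-integrable }u=u(s_t,a_t,r_t,s_{t+1}).\label{eq:change}
\end{align}
The first is the Bellman equation. The second holds because $(r_t,s_{t+1})$ has the same conditional law given $(s_t,a_t)$ under $P$ and $P^e$. At $t=T$ the variable $s_{t+1}$ is omitted.

The following assumptions of \citet{ku} are in force only where we say so.
\begin{assumption}[Overlap]\label{asm:overlap}
For every $t$, $\eta_t=\rd\pi^e_t/\rd\pi^b_t\le C$ and $\mu_t\le C'$.
\end{assumption}
\begin{assumption}[Bounded rewards]\label{asm:rewards}
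Every reward kernel is supported in $[0,R_{\max}]$.
\end{assumption}

\subsection{Summary of Scores and Gradients}\label{sec:semi}

A \emph{factor score} for a factor $\kappa(\rd y\mid x)$ is a $P$-integrable function $h(x,y)$ with $\int h(x,y)\,\kappa(\rd y\mid x)=0$ for all $x$. It has mean zero given everything drawn before $y$. Scores for different factors are therefore martingale differences, and they are orthogonal whenever their product is integrable.

A \emph{regular submodel} is a family $P_\eps$ in the model, with $P_0=P$, that has two properties. First, the log-density of each factor $j$ has a derivative $g_j$ at $\eps=0$ that is a square-integrable factor score. The score of the submodel is then $g=\sum_jg_j$. Second, the policy value can be differentiated under the integral sign:
\begin{equation}\label{eq:regular}
\dot\rho:=\frac{\rd}{\rd\eps}\rho(P_\eps)\Big|_{\eps=0}=\sum_{\text{process factors }j}\Ee[Gg_j],
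\end{equation}
with each expectation absolutely convergent. These are the two operations with which \citet{ku} begin their proof. Some condition of the second kind cannot be avoided when rewards are unbounded. For $T=0$, moving reward mass $\eps^4$ to the point $\eps^{-4}$ has score zero in quadratic mean, yet makes $\rho$ discontinuous. Proposition~\ref{prop:dqm} removes the condition in the bounded case.

The simplest regular submodels are the \emph{tilts} $\rd P_\eps=(1+\eps h)\,\rd P$, where $h$ is a bounded factor score and $\eps$ is small. A tilt changes one factor and has score $h$. If that factor is a process factor, then $\rho(P_\eps)=\rho+\eps\Ee[Gh]$ and the tilt stays in $\cm_{2b}$. Otherwise $\rho(P_\eps)=\rho$.

A \emph{gradient} is a function $D\in L^2(P)$ with $\dot\rho=\E[Dg]$ along every regular submodel. The \emph{efficient influence function} is the unique gradient of least norm or, equivalently, the gradient in the closed span of the scores. Its squared norm is the efficiency bound $\operatorname{EffBd}(\cm)$, which is infinite if there is no gradient. An estimator attains the bound if it is asymptotically linear with this influence function. See \citet[Ch.~25]{vdv} for the statistical interpretation of these definitions.

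\subsection{Summary of Literature on Efficiency Proofs}\label{sec:lit}

\citet{jiang} computed Cram\'er--Rao bounds for OPE with finite state and action spaces. For general spaces, the arguments we know fall into three groups.

The first is \emph{direct calculation}. \citet{ku} expand \eqref{eq:regular} into conditional expectations and regroup them to find a gradient. They then describe the tangent space and its orthogonal complement, check three families of orthogonality relations, and iterate the law of total variance. \citet{liao} also work from the decomposed score, in the average-reward setting. The orthogonality checks can be skipped by recognizing the gradient as a sum of factor scores. This device is standard for factorized likelihoods \citep{tsiatis} and we use it too, but it leaves the calculation of the gradient in place.

The second is \emph{projection} of the importance sampling gradient onto the tangent space. This is sketched by \citet{ku} and carried out for policy gradients by \citet{kupg}. It needs the tangent space, a formula for the projection, and the evaluation of that formula. It also needs importance sampling to have finite variance, which the theorem does not assume.

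The third, and the closest to ours, obtains a gradient from a \emph{robustness property}. The link between double robustness and influence functions goes back to \citet{rr}. One may differentiate a von Mises expansion after showing that its remainder is of second order \citep[Sec.~3.2]{kennedy}. \citet[proof of Prop.~1]{rsr} differentiate a doubly robust identity one coordinate at a time in a variation-independent parametrization. \citet{ckb} derive pathwise differentiability from Neyman orthogonality, assuming differentiable nuisances, a bounded estimating function, and a Hellinger-Lipschitz estimand. By comparison, \eqref{eq:secant} has no remainder and needs no parametrization. Only one nuisance moves, and only its continuity matters.

The ingredients of our proof are known. The double robustness of $\psi$ is noted by \citet{ku}. The telescoping behind it is that of the simulation and performance difference lemmas \citep{ks,kl}, and \eqref{eq:secant} is a rewriting of those identities. A remainder-free identity for linear parameters in convex models appears in \citet{vdl}. Tilts are a textbook device \citep[Ch.~25]{vdv}, and the cross-fitting step is that of \citet{zheng} and \citet{dml}. Our contribution is to use \eqref{eq:secant} as the derivation of the bound, so that the one lemma needed to analyze the estimator also replaces the calculation of the gradient.

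\section{Semiparametric Efficiency from Double Robustness}\label{sec:bound}

In this section we state \eqref{eq:secant} precisely and deduce the efficiency bound from it.

\subsection{Comparing Two Decision Processes}

\begin{lemma}[Double robustness]\label{lem:dr}
Let $P\in\cm_2$.
\begin{enumerate}
\item[(a)] If every $m_t\delta_t(q)$ is $P$-integrable, then $\E[\psi(m,q)]=\rho$.
\item[(b)] If every $f_t$ is $P^e$-integrable, then $\E[\psi(\mu,f)]=\rho$.
\end{enumerate}
Consequently, \eqref{eq:secant} holds for any $P'\in\cm_2$, with density ratios $\mu'$, such that $\mu'_t\delta_t(q)\in L^1(P)$ and $q_t\in L^1((P')^e)$ for all $t$.
\end{lemma}

The laws $P$ and $P'$ may differ in every factor, including the behavior policy. This is why an unknown behavior policy needs no separate calculation.

\subsection{The Efficiency Bound in Markov Decision Processes}

With $\mu_{-1}=1$, let
\begin{align*}
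\phi&=\psi(\mu,q)-\rho=-\rho+\sum_{t=0}^T\bigl(\mu_t(r_t-q_t)+\mu_{t-1}v_t\bigr),\\
V&=\var(v_0)+\sum_{t=0}^T\E\bigl[\mu_t^2\,\var(r_t+v_{t+1}\mid s_t,a_t)\bigr]\in[0,\infty],
\end{align*}
where $0\cdot\infty=0$.

\begin{theorem}[Efficiency bound; {\citealp[Thm.~2]{ku}}]\label{thm:bound}
For every $P\in\cm_2$,
\[
\operatorname{EffBd}(\cm_2)=\operatorname{EffBd}(\cm_{2b})=\E[\phi^2]=V.
\]
If $V<\infty$, then $\phi$ is the efficient influence function of $\rho$ in both models. If $V=\infty$, then $\rho$ has no gradient in either.
\end{theorem}

\begin{remark}[Outline of the proof]
Along a tilt, \eqref{eq:secant} reads $\rho(P_\eps)-\rho=\eps\,\E[\psi(\mu^\eps,q)h]$, so $\dot\rho=\E[\phi h]$. Since $\phi$ is a sum of factor scores, any gradient $D$ should satisfy $\E[D\phi]=\E[\phi^2]$, and hence $\|D\|_2\ge\|\phi\|_2$. The proof adds only a truncation, which handles unbounded scores.
\end{remark}

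The non-Markov models $\cm_1$ and $\cm_{1b}$ allow all factors, the target policy, and hence $q_t$ and $v_t$, to depend on the whole state-action history. They need no separate calculation either.

\begin{corollary}[Non-Markov processes; {\citealp[Thm.~1]{ku}}]\label{cor:nmdp}
Theorem~\ref{thm:bound} holds for $\cm_1$ and $\cm_{1b}$, with $(s_t,a_t)$ replaced by $(s_0,a_0,\dots,s_t,a_t)$ and $\mu_t$ replaced by $\prod_{k\le t}\eta_k$.
\end{corollary}

The next result is a supplement and is not used elsewhere. It shows that in the bounded case \eqref{eq:secant} handles every smooth path, with no decomposition of the score and no appeal to \eqref{eq:regular}.

\begin{proposition}[Arbitrary smooth paths]\label{prop:dqm}
Let $P$ satisfy Assumption~\ref{asm:overlap}. Let $P_\eps\in\cm_2$, with $P_0=P$, satisfy Assumption~\ref{asm:rewards} and have densities $p_\eps$ with respect to a measure $\nu$. If $(\sqrt{p_\eps}-\sqrt{p_0})/\eps\to g\sqrt{p_0}/2$ in $L^2(\nu)$, then $\dot\rho$ exists and equals $\E[\phi g]$.
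\end{proposition}

\section{Efficiency of Double Reinforcement Learning}\label{sec:drl}

We next show that the bound is attained. Assumptions~\ref{asm:overlap} and~\ref{asm:rewards} hold throughout this section, so $\phi$ is bounded. Given independent trajectories $\ch^{(1)},\dots,\ch^{(n)}$ from $P$ and a fixed $K\ge2$, the DRL estimator of \citet{ku} is computed in three steps.
\begin{enumerate}
\item Split the indices at random into folds $\mathcal D_1,\dots,\mathcal D_K$ whose sizes are within one of $n/K$.
\item For each $\ell$, fit $\hat\mu^{(\ell)}$ and $\hat q^{(\ell)}$ on the trajectories outside $\mathcal D_\ell$.
\item Return $\hat\rho=n^{-1}\sum_{\ell}\sum_{i\in\mathcal D_\ell}\psi(\hat\mu^{(\ell)},\hat q^{(\ell)})(\ch^{(i)})$.
\end{enumerate}

\begin{assumption}[Bounded estimators]\label{asm:est}
Each $\hat\mu^{(\ell)}_t$ takes values in $[0,C']$ and each $\hat q^{(\ell)}_t$ in $[0,(T+1-t)R_{\max}]$.
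\end{assumption}

Write $\alpha^{(\ell)}_t=\|\hat\mu^{(\ell)}_t-\mu_t\|_2$ and $\beta^{(\ell)}_t=\|\hat q^{(\ell)}_t-q_t\|_2$, with $\beta^{(\ell)}_{T+1}=0$, and set
\[
A_n=\sum_{\ell,t}\bigl(\alpha^{(\ell)}_t+\beta^{(\ell)}_t\bigr),\qquad
B_n=\sum_{\ell,t}\alpha^{(\ell)}_t\bigl(\beta^{(\ell)}_t+\beta^{(\ell)}_{t+1}\bigr).
\]

\begin{theorem}[Efficiency and double robustness of DRL]\label{thm:drl}
Under Assumptions~\ref{asm:overlap}--\ref{asm:est}, $\hat\rho-\rho=O_p(n^{-1/2})+O(B_n)$. If moreover $A_n=o_p(1)$ and $B_n=o_p(n^{-1/2})$, then
\[
\sqrt n(\hat\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^n\phi(\ch^{(i)})+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,V).
\]
\end{theorem}

In particular, DRL is efficient when all nuisance errors are $o_p(n^{-1/4})$. It is consistent when either all $\hat\mu_t$ or all $\hat q_t$ are consistent, and $\sqrt n$-consistent when either family converges at rate $O_p(n^{-1/2})$.

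\begin{remark}[Adjacent time steps cannot be omitted]\label{rem:adjacent}
The corresponding theorem of \citet{ku} lists only the products $\alpha_t\beta_t$. This is not enough. Take $T=1$, one state, one action, $r_0=r_1=1/2$, and $C=C'=R_{\max}=1$. Then $\rho=q_0=1$, $q_1=1/2$ and $\mu_0=\mu_1=1$. With $b=n^{-1/8}/2$, use
\[
\hat\mu_0=1-b,\qquad\hat\mu_1=1,\qquad\hat q_0=1,\qquad\hat q_1=1/2+b
\]
in every fold. These estimators are consistent, satisfy Assumption~\ref{asm:est}, and have $\alpha_0\beta_0=\alpha_1\beta_1=0$. Yet $\hat\rho=1+(1-b)b-b=1-b^2$, so $\sqrt n(\hat\rho-\rho)\to-\infty$. The term responsible is present in the expansion of \citet{ku}, and its analogues appear in the bias bound of \citet{kupg}. The two conditions agree when the assumed rates do not depend on $t$.
\end{remark}

\section{Conclusions}

We derived the efficient influence function for OPE in MDPs, the efficiency bound, and the efficiency of DRL from one unbiasedness lemma. Applied to the nuisances of two decision processes, the lemma gives the exact change in policy value and thus the gradient. Applied to true and estimated nuisances, it gives the product form of the bias.

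\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
$P,\E$ and $P^e,\Ee$ & Law and expectation under $\pi^b$ and under $\pi^e$\\
$G$, $\rho$, $\dot\rho$ & Total reward, policy value, its derivative along a submodel\\
$\eta_t$, $\mu_t$ & One-step and marginal density ratios\\
$\bar f_t$, $\delta_t(f)$ & Average of $f_t$ over $\pi^e_t$, and $r_t+\bar f_{t+1}-f_t$\\
$\psi(m,f)$, $\phi$ & $\bar f_0+\sum_tm_t\delta_t(f)$, and $\psi(\mu,q)-\rho$\\
$\mu^\eps$, $q^\eps$, $v^\eps$ & The functions $\mu$, $q$, $v$ of $P_\eps$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Truncating a Score}

\begin{lemma}\label{lem:trunc}
For every factor score $h$ for $\kappa$ there are bounded factor scores $h^{[k]}$ for $\kappa$, lying pointwise between $0$ and $h$, such that $h^{[k]}(x,\cdot)\to h(x,\cdot)$ almost surely under $\kappa(\cdot\mid x)$ for every $x$.
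\end{lemma}

\begin{proof}
Cap the positive and negative parts of $h$ by setting $u_\pm=\min(h^\pm,k)$, and let $c_\pm(x)=\int u_\pm\,\kappa(\rd y\mid x)$. Take $h^{[k]}=\min(c_+,c_-)\,(u_+/c_+-u_-/c_-)$, read as zero when the minimum is zero. This is bounded, centered, and between $0$ and $h$. As $k\to\infty$, both $c_+$ and $c_-$ increase to $\frac12\int|h|\,\kappa(\rd y\mid x)<\infty$, which gives the convergence.
\end{proof}

\subsection{Proofs of the Results}

\begin{proof}[Proof of Lemma~\ref{lem:dr}]
By \eqref{eq:bellman}, $\E[\psi(m,q)]=\E[v_0]=\rho$, which is (a). By \eqref{eq:change}, and because $s_0$ has the same law under $P$ and $P^e$,
\[
\E[\psi(\mu,f)]=\Ee\Bigl[\bar f_0+\sum_t(r_t+\bar f_{t+1}-f_t)\Bigr]=\rho+\sum_t\Ee[\bar f_t-f_t]=\rho,
\]
which is (b). Finally, $\psi(\mu',q)$ has mean $\rho(P)$ under $P$ by (a), and mean $\rho(P')$ under $P'$ by (b) applied to $P'$. Subtracting gives \eqref{eq:secant}.
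\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
~
\paragraph*{Variance.}
By \eqref{eq:bellman}, $\phi=\sum_j\phi_j$ with one term for each process factor, namely
\[
v_0-\rho,\qquad \mu_t\bigl(r_t-\E[r_t\mid s_t,a_t]\bigr),\qquad \mu_t\bigl(v_{t+1}-\E[v_{t+1}\mid s_t,a_t]\bigr).
\]
These are integrable by \eqref{eq:change}, so they are factor scores and hence martingale differences. Thus $\E[\phi^2]=\sum_j\E[\phi_j^2]$. This includes the infinite case, because if $\phi\in L^2$ then so is each partial sum, being a conditional expectation of $\phi$. As $r_t$ and $s_{t+1}$ are independent given $(s_t,a_t)$, the sum equals $V$.

\paragraph*{Derivative.}
Let $P_\eps$ be a tilt with score $h$. The densities $\rd P_\eps/\rd P$ and $\rd P^e_\eps/\rd P^e$ are uniformly $1+O(\eps)$. The same is then true for the marginals of $(s_t,a_t)$, so $\mu^\eps_t=(1+O(\eps))\mu_t$ uniformly. Since $\E[\mu_t|\delta_t(q)|]=\Ee|\delta_t(q)|<\infty$, the integrability conditions for \eqref{eq:secant} hold, and $\psi(\mu^\eps,q)\to\psi(\mu,q)$ in $L^1(P)$. Therefore
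\begin{equation}\label{eq:tilt}
\frac{\rho(P_\eps)-\rho}{\eps}=\E[\psi(\mu^\eps,q)\,h]\ \longrightarrow\ \E[\psi(\mu,q)\,h]=\E[\phi h].
\end{equation}
In other words, $\E[\phi h]$ equals $\Ee[Gh]$ for a process factor and $0$ for a policy factor.

Now let $V<\infty$ and take any regular submodel. Apply these equalities to $h=g_j^{[k]}$ from Lemma~\ref{lem:trunc} and let $k\to\infty$. By dominated convergence, with envelopes $|\phi g_j|$ and $|Gg_j|$, they hold for $h=g_j$. Summing over $j$ gives $\dot\rho=\E[\phi g]$, so $\phi$ is a gradient in both models.

\paragraph*{Minimality.}
Let $D$ be a gradient in either model, with $V$ finite or not, and put $S_k=\sum_j\phi_j^{[k]}$. The tilts with scores $\phi_j^{[k]}$ lie in $\cm_{2b}\subset\cm_2$. By \eqref{eq:tilt}, orthogonality, and the fact that $\phi_j^{[k]}$ lies between $0$ and $\phi_j$,
\[
\E[DS_k]=\E[\phi S_k]=\sum_j\E\bigl[\phi_j\phi_j^{[k]}\bigr]\ge\sum_j\bigl\|\phi_j^{[k]}\bigr\|_2^2=\|S_k\|_2^2 .
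\]
The Cauchy--Schwarz inequality gives $\|S_k\|_2\le\|D\|_2$. Since $S_k\to\phi$ almost surely, Fatou's lemma gives $V=\|\phi\|_2^2\le\|D\|_2^2$. Hence $\phi$ is the gradient of least norm when $V<\infty$, and there is no gradient when $V=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nmdp}]
As \citet{ku} remark, taking $(s_0,a_0,\dots,s_t)$ as the state turns the process into an MDP with $\mu_t=\prod_{k\le t}\eta_k$. Regular submodels of the original process are regular submodels of this MDP, so the derivative step applies. A tilt of this MDP preserves null sets, so each new state still extends the preceding history and the tilt lies in $\cm_1$, or in $\cm_{1b}$ for a process factor. The minimality step therefore applies as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dqm}]
Multiplying the assumed limit by $\sqrt{p_\eps}+\sqrt{p_0}$ shows that $(p_\eps-p_0)/\eps\to gp_0$ in $L^1(\nu)$. In particular $\E[g]=0$. Choose $\mu_t\le C'$ everywhere, so that the functions $\psi(\mu,q^\eps)$ are uniformly bounded. By \eqref{eq:secant}, with the roles of the two laws exchanged,
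\[
\frac{\rho(P_\eps)-\rho}{\eps}=\int\psi(\mu,q^\eps)\,\frac{p_\eps-p_0}{\eps}\,\rd\nu=\E[\psi(\mu,q^\eps)\,g]+o(1).
\]
By dominated convergence it suffices to show that $\psi(\mu,q^\eps)\to\psi(\mu,q)$ in $L^1(P)$. Let $d_t=\Ee|q^\eps_t-q_t|$, so that $\Ee|v^\eps_t-v_t|\le d_t$ and $d_{T+1}=0$. By \eqref{eq:change}, the $L^1(P)$ distance in question is at most $2\sum_td_t$.

Let $\sigma=\operatorname{sign}(q_t-q^\eps_t)$. The uniformly bounded function $\mu_t\sigma\delta_t(q^\eps)$ has mean zero under $P_\eps$ by the Bellman equation there, and so has mean $O(\eps)$ under $P$. By \eqref{eq:bellman} and \eqref{eq:change}, the latter mean is $\Ee[\sigma(\delta_t(q^\eps)-\delta_t(q))]\ge d_t-d_{t+1}$. Backward induction gives $d_t=O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drl}]
Fix a fold $\ell$, condition on the split and the trajectories outside that fold, and drop the superscript. Let $\Delta=\psi(\hat\mu,\hat q)-\psi(\mu,q)$. By Lemma~\ref{lem:dr}, each of $\psi(\mu,\hat q)$, $\psi(\hat\mu,q)$ and $\psi(\mu,q)$ has mean $\rho$, so
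\begin{align*}
\E[\Delta]&=\E\bigl[\psi(\hat\mu,\hat q)-\psi(\mu,\hat q)-\psi(\hat\mu,q)+\psi(\mu,q)\bigr]\\
&=\sum_t\E\bigl[(\hat\mu_t-\mu_t)(\delta_t(\hat q)-\delta_t(q))\bigr].
\end{align*}
Let $\hat v_t$ be the average of $\hat q_t$ over $\pi^e_t$. Jensen's inequality gives $\|\hat v_t-v_t\|_2^2\le\E[\eta_t(\hat q_t-q_t)^2]\le C\beta_t^2$, so $\|\delta_t(\hat q)-\delta_t(q)\|_2\le\beta_t+\sqrt C\beta_{t+1}$. By the Cauchy--Schwarz inequality, $\E[\Delta]=O(B_n)$. Also,
\[
\Delta=\hat v_0-v_0+\sum_t\Bigl((\hat\mu_t-\mu_t)\delta_t(q)+\hat\mu_t\bigl(\delta_t(\hat q)-\delta_t(q)\bigr)\Bigr)
\]
with $\delta_t(q)$ and $\hat\mu_t$ bounded, so $\|\Delta\|_2=O(A_n)$. The implied constants are deterministic.

By Chebyshev's inequality, the average of $\Delta$ over $\mathcal D_\ell$ differs from $\E[\Delta]$ by more than $xn^{-1/2}$ with conditional probability at most $n\|\Delta\|_2^2/(|\mathcal D_\ell|x^2)$. Since $A_n$ is bounded, this difference is $O_p(n^{-1/2})$. If $A_n=o_p(1)$, it is $o_p(n^{-1/2})$ by bounded convergence. Combining the $K$ folds,
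\[
\hat\rho-\rho=\frac1n\sum_{i=1}^n\phi(\ch^{(i)})+O(B_n)+R_n,
\]
where $R_n=O_p(n^{-1/2})$ in general and $R_n=o_p(n^{-1/2})$ when $A_n=o_p(1)$. Both claims follow from the central limit theorem.
\end{proof}

\end{document}
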